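# The Acceptance Cost of Choosing the Error Level after the Measurement in Postselected Discrimination of Two Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In postselected discrimination of two states, a test may be rejected in order to lower the error among accepted outcomes. For commuting states, one measurement is optimal at every error level, and only the classical rejection rule changes. We determine, in the worst case, how closely this can be matched for finite-dimensional quantum states. For a known prior, let $a$ be the maximum acceptance of an error-minimizing measurement. We show that one fixed measurement attains every feasible error level while losing a factor of at most $(\frac14+o(1))\ln\frac1a$ in acceptance, as $a\to0$. Qubit examples show that $\frac14$ cannot be lowered. If the prior is also chosen after the measurement, the loss is at most $\frac14\ln\frac1{a_\rho a_\sigma}+O(1)$, where $a_\rho,a_\sigma$ are the two one-sided maximum acceptances. Every pair of pure states meets this bound up to an additive constant. Finally, if the error may grow by a factor $1+\eta$, the worst-case loss for an unknown prior is $(1+o(1))\ln\frac1\eta$ as $\eta\to0$. None of the bounds depends on the dimension.

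*Index Terms:* quantum state discrimination, postselection, acceptance, reject option, joint measurability.

## I. Introduction

Postselected state discrimination (PSD) decides between two states $\rho$ and $\sigma$ using a measurement with a third outcome, which rejects the test. Its performance is described by the probability of making a decision, called the acceptance, and by the error conditioned on making one. Regula, Lami and Wilde [2] found the minimum of this error. Gupta and Gupta [1] characterized the measurements that attain it and maximized their acceptance; the asymmetric problem is treated in [3]. The measurement obtained in [1] is optimal at one end of the error–acceptance trade-off, for a given prior.

For classical distributions, much more is true. By Chow's rule [4], the entire trade-off is attained by recording the likelihood ratio and choosing thresholds later. We ask how far the optimality in [1] can be strengthened in this direction. Can an error-minimizing measurement be chosen so that its recorded outcome is also nearly optimal at every other error level?

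Works on the quantum trade-off [5]–[7] design a measurement for each operating point. Pinching [8] gives a single measurement, but with guarantees that depend on the number of distinct eigenvalues. Our question is also one of joint measurability under loss. If all input states must be reproduced, no positive efficiency makes all measurements compatible [9]. Here only two input states matter, as in the restricted notion of compatibility of [10]. Table I summarizes the comparison. To our knowledge, the loss studied here has not been determined before.

| Ref. | Measurement designed for | Relevant contribution |
|---|---|---|
| [1]–[3] | The minimum error | Minimum error and its maximum acceptance |
| [4] | All error levels | No loss for classical distributions |
| [5], [6] | One rejection probability | Optimal one-shot measurements |
| [7] | Prescribed exponents | Many-copy trade-offs |
| This work | All error levels | Sharp worst-case loss for two quantum states |

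*Table I: Related work.*

*Contributions:*

1. **Known prior.** One measurement serves all error levels with loss at most $(\frac14+o(1))\ln\frac1a$ as $a\to0$, and this is sharp for every prior (Theorems 1 and 2). Insisting on the maximum-acceptance measurement of [1] can instead cost a factor of order $a^{-1/2}$ (Example 1).
2. **Unknown prior.** We bound the loss in terms of the one-sided maximum acceptances. The bound is sharp up to an additive constant for all pure pairs and for a family of full-rank qubit pairs (Theorem 3). The same measurement simulates every other measurement on the two states, with a state-independent rejection probability (Corollary 1).
3. **Tolerance in the error.** With relative tolerance $\eta$, the loss is bounded uniformly over all pairs of states. For an unknown prior, we find its worst case to leading order (Theorem 4).

The lower bounds rest on known ingredients: the Braunstein–Caves inequality [11], the gap between two quantum Fisher metrics [12], and integration over thresholds as in [13], [14]. An upper bound of logarithmic order follows by guessing the acceptance on a geometric grid. The main work is to show that no pair of states, in any dimension, has a worse leading constant than the qubit examples.

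*Notation:* All spaces are finite dimensional and all POVMs have finitely many outcomes. For Hermitian $F$, we write $F_+$ for its positive part and $F[x]=\langle x|F|x\rangle$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The Pauli matrices are $\mathsf X,\mathsf Z$. The symbols $K,K_1,K_2$ denote absolute constants.

*Organization:* Section II defines the loss and states two lemmas. Sections III and IV treat known and unknown priors, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

The object is in state $\rho$ or $\sigma$, with prior probabilities $p_\rho,p_\sigma>0$. Put $\tau=p_\rho\rho+p_\sigma\sigma$. A PSD measurement is a pair $\Lambda=(\Lambda_\rho,\Lambda_\sigma)$ of positive semidefinite operators with $\Lambda_\rho+\Lambda_\sigma\le I$. Its expected acceptance and postselected error are

$$A(\Lambda)=\operatorname{Tr}(\Lambda_\rho+\Lambda_\sigma)\tau,\qquad e(\Lambda)=\frac{p_\sigma\operatorname{Tr}\Lambda_\rho\sigma+p_\rho\operatorname{Tr}\Lambda_\sigma\rho}{A(\Lambda)},$$

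where we require $A(\Lambda)>0$. The minimum error $e_s$ is attained [1], [2].

**Definition 1 (Maximum acceptances).** Let $a_p=\max\{A(\Lambda):e(\Lambda)=e_s\}$. Let $\beta_\rho$ be the largest $\beta\ge0$ with $\sigma\ge\beta\rho$, and let $P_\rho$ project onto $\ker(\sigma-\beta_\rho\rho)$. Put $a_\rho=\operatorname{Tr}P_\rho\rho$, and define $a_\sigma$ by exchanging the states.

Maximality of $\beta_\rho$ gives $a_\rho>0$. For equal supports, $a_\rho$ is $A_\rho^s$ in case $\mathcal C1$ of [1, Theorem 4], and $a_\sigma$ is $A^s_\sigma$ in case $\mathcal C2$. If the support of $\rho$ is not contained in that of $\sigma$, then $a_\rho=1-\operatorname{Tr}\Pi_\sigma\rho$, as in [1, Theorem 7]. Here $\Pi_\sigma$ is the support projector.

A *postprocessing* of a POVM $M=\{M_j\}$ is a PSD measurement obtained by mapping its outcome, possibly at random, to "$\rho$", "$\sigma$" or "reject".

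**Definition 2 (Loss).** A POVM $M$ has *loss* $k$ with *tolerance* $\eta\ge0$ at the prior $p$ if, for every $\Lambda$, some postprocessing $\Lambda'$ of $M$ satisfies

$$e(\Lambda')\le(1+\eta)e(\Lambda),\qquad A(\Lambda')\ge A(\Lambda)/k.$$

Let $\kappa_p$ be the infimum of $k$ over $M$, for $\eta=0$. Let $\kappa^{(\eta)}$ be the infimum when the same $M$ must work at every prior, and write $\kappa=\kappa^{(0)}$.

A POVM with finite loss and zero tolerance has, in particular, an error-minimizing postprocessing. For commuting states, a common eigenbasis gives loss $1$.

All upper bounds come from one covering statement. Fix a state $W$ and operators $\Delta_1,\dots,\Delta_m\ge0$, where $m\in\{1,2\}$. For a tuple $T=(T_i)$ of positive semidefinite operators, put

$$|T|=\sum_iT_i,\qquad a(T)=\operatorname{Tr}|T|W,\qquad d(T)=\sum_i\operatorname{Tr}T_i\Delta_i.$$

Call $T$ a *test* if $|T|\le I$. A finite family $\{M_j\}$ of tuples has *weight* $\|\sum_j|M_j|\|$. Its *combinations* are the tuples $N=\sum_j\lambda_jM_j$ with $0\le\lambda_j\le1$. It *covers* $T$ if some combination has $a(N)=a(T)$ and $d(N)\le d(T)$.

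**Lemma 1.** *Let $0<a_0\le a_1\le1$, and suppose some test has $a=a_0$ and $d=0$. For each of the following bounds, a family of at most that weight covers all tests with $a(T)\le a_1$:*

- *(a) $\ln(a_1/a_0)+3$;*
- *(b) $\frac14\ln(a_1/a_0)+K$, if $m=1$;*
- *(c) $(\frac14+\gamma)\ln(a_1/a_0)+K_\gamma$, if $m=2$. Here $\gamma>0$ is arbitrary and $K_\gamma$ depends only on $\gamma$.*

*Proof.* See Appendices A–C. ∎

All lower bounds come from one qubit calculation. For $0<c<1$, put

$$s=\sqrt{1-c^2},\qquad \tau_c=\tfrac12(I+c\mathsf Z),\qquad \Theta=\frac{\operatorname{artanh}c}{c}=\frac1c\ln\frac{1+c}{s}\ge\ln\frac2s.$$

Let $\mu(b)$ be the larger eigenvalue of $\mathsf X/2-b\tau_c$, and let $T_b$ be its eigenprojector.

**Lemma 2.** *The function $\mu$ decreases from $\mu(0)=\frac12$ to $\mu(1/s)=0$, and*

$$\operatorname{Tr}T_b\tau_c=-\mu'(b),\qquad \operatorname{Tr}T_{1/s}\tau_c=\frac{s^2}2,\qquad \int_0^{1/s}\mu(b)\,db=\frac\Theta4.$$

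*For every POVM $M$, the function $G_M(b)=\sum_j\left(\frac12|\operatorname{Tr}M_j\mathsf X|-b\operatorname{Tr}M_j\tau_c\right)_+$ satisfies $\int_0^\infty G_M(b)\,db\le\frac12$.*

*Proof.* The first statements follow from $\mu(b)=\frac12(\sqrt{1+b^2c^2}-b)$ and the formula for the derivative of a simple eigenvalue. Since $\mathsf X\tau_c+\tau_c\mathsf X=\mathsf X$, the Cauchy–Schwarz inequality gives, as in [11],

$$\int_0^\infty G_M=\sum_j\frac{(\operatorname{Re}\operatorname{Tr}M_j\mathsf X\tau_c)^2}{2\operatorname{Tr}M_j\tau_c}\le\frac12\sum_j\operatorname{Tr}M_j\mathsf X\tau_c\mathsf X=\frac12.\qquad∎$$

## III. Case: The Prior Is Known

We first show that no measurement is nearly optimal at all error levels.

**Theorem 1.** *For every prior $p$, there are full-rank qubit pairs with arbitrarily small $a_p$ and*

$$\kappa_p\ge\frac14\ln\frac1{a_p}.$$

*Proof.* Assume $p_\rho\ge p_\sigma$, choose $0<r<p_\sigma s$, and set

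$$\rho=\tau_c+\frac r{2p_\rho}\mathsf X,\qquad \sigma=\tau_c-\frac r{2p_\sigma}\mathsf X.$$

Then $\tau=\tau_c$. With $\varepsilon_b=p_\sigma-rb$, every $\Lambda$ satisfies

$$\frac{(\varepsilon_b-e(\Lambda))A(\Lambda)}r\le\operatorname{Tr}\Lambda_\rho(\mathsf X/2-b\tau_c)+\operatorname{Tr}\Lambda_\sigma(-\mathsf X/2-b\tau_c).\tag{1}$$

The difference between the two sides is $(p_\rho-p_\sigma)\operatorname{Tr}(\Lambda_\sigma\tau_c)/r$.

At $b=1/s$, both operators in parentheses are negative semidefinite. Hence $(T_{1/s},0)$ is error-minimizing, and every error-minimizing measurement has $\Lambda_\rho\le T_{1/s}$ and $\Lambda_\sigma\le\mathsf ZT_{1/s}\mathsf Z$. Thus $s^2/2\le a_p\le s^2$.

Let $M$ have loss $k$ with zero tolerance, and let $0\le b\le1/s$. For $\Lambda=(T_b,0)$, the left side of (1) is $\mu(b)\ge0$. For the corresponding postprocessing $\Lambda'$, the left side is therefore at least $\mu(b)/k$, while the right side is at most $G_M(b)$. So

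$$kG_M(b)\ge\mu(b).\tag{2}$$

Integrating and using Lemma 2, we get $k\ge\Theta/2\ge\frac14\ln(4/s^2)\ge\frac14\ln(1/a_p)$. ∎

The next theorem shows that these examples are asymptotically the worst.

**Theorem 2.** *For every pair of states, every prior and every $\gamma>0$,*

$$\kappa_p\le\left(\frac14+\gamma\right)\ln\frac1{a_p}+K_\gamma.$$

*Proof.* Take $W=\tau$, $\Delta_1=p_\sigma\sigma-e_s\tau$ and $\Delta_2=p_\rho\rho-e_s\tau$. These operators are positive semidefinite by the definition of $e_s$. We have $a(\Lambda)=A(\Lambda)$ and $d(\Lambda)=(e(\Lambda)-e_s)A(\Lambda)$.

Apply Lemma 1(c) with $a_0=a_p$ and $a_1=1$, and let $k$ be the weight of the family. Divide all components of all its members by $k$, and complete them to a POVM. If the combination $N$ covers $\Lambda$, then $N/k$ is a postprocessing with acceptance $A(\Lambda)/k$ and error at most $e(\Lambda)$. ∎

**Example 1.** Take $p_\rho>p_\sigma$ in the proof of Theorem 1. Error minimization now forces $\Lambda_\sigma=0$. The maximum-acceptance measurement of [1] is therefore $(T_{1/s},0)$, and $a_p=s^2/2$. If it is a postprocessing of $M$, every $M_j$ is a multiple of $T_{1/s}$ or of $I-T_{1/s}$. Then $G_M(0)=s$, and (2) gives

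$$k\ge(8a_p)^{-1/2}.$$

Thus keeping the full acceptance at the minimum error forces a polynomial loss elsewhere. By Theorem 2, giving up a logarithmic factor there makes the loss logarithmic everywhere.

## IV. Case: The Prior Is Not Known

### A. Attaining each error level exactly

We first express the loss through one-sided tests. Say that a finite family of positive semidefinite operators is *$\eta$-good for $(\rho,\sigma)$* if, for every $0\le T\le I$, some combination $N$ satisfies

$$\operatorname{Tr}N\rho=\operatorname{Tr}T\rho,\qquad \operatorname{Tr}N\sigma\le(1+\eta)\operatorname{Tr}T\sigma.\tag{3}$$

**Lemma 3.** *(i) If $M$ has loss $k$ with tolerance $\eta$ at every prior, then $\{kM_j\}$ is $\eta$-good for both $(\rho,\sigma)$ and $(\sigma,\rho)$.*

*(ii) Suppose two families are $\eta$-good for $(\rho,\sigma)$ and $(\sigma,\rho)$, respectively, and their weights sum to at most $k$. Dividing their members by $k$ and completing to a POVM gives loss $k$ with tolerance $\eta$ at every prior.*

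*Proof.* (i) We may assume $\operatorname{Tr}T\rho>0$. Take $\Lambda=(T,0)$, and scale its postprocessing $\Lambda'$ down so that $A(\Lambda')=A(\Lambda)/k$. Then

$$p_\sigma\operatorname{Tr}\Lambda'_\rho\sigma+p_\rho\operatorname{Tr}\Lambda'_\sigma\rho\le(1+\eta)p_\sigma\operatorname{Tr}(T\sigma)/k.$$

As $p_\sigma\to0$, we get $\operatorname{Tr}\Lambda'_\sigma\rho\to0$. Any limit point of $k\Lambda'_\rho$ therefore satisfies (3). The other order is symmetric.

(ii) Taking $T=I$ shows that $k\ge1$. Apply the first family to $\Lambda_\rho$ and the second to $\Lambda_\sigma$. Suppose $\Lambda$ is correct with probability $C$ and wrong with probability $E$. The resulting postprocessing is correct with probability $C/k$ and wrong with probability $E'\le(1+\eta)E/k$. If $E'\ge E/k$, we are done. Otherwise, accept rejected events of total probability $E/k-E'$, with any decision. The acceptance becomes $(C+E)/k$, and the probability of a wrong decision is at most $E/k$. ∎

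**Lemma 4.** *Let $\rho=\tau_c+u\mathsf X/2$ and $\sigma=\tau_c-u\mathsf X/2$, where $0<u\le s$. Then $a_\rho=a_\sigma=s(s+u)/2$ and*

$$\kappa^{(\eta)}\ge\Theta-2\eta/u.$$

*Proof.* We have

$$\mathsf X/2-b\tau_c=\left(\frac1{2u}-\frac b2\right)\rho-\left(\frac1{2u}+\frac b2\right)\sigma.$$

At $b=1/s$, this identifies $P_\rho=T_{1/s}$, which gives $a_\rho$. Symmetry gives $a_\sigma$.

Let $M$ have loss $k$ with tolerance $\eta$ at every prior. Apply Lemma 3(i) to $T_b$, for $0\le b\le1/s$. Since $b\le1/u$ and $\operatorname{Tr}T_b\sigma\le\operatorname{Tr}T_b\tau_c=-\mu'(b)$,

$$k\sum_j\big(\operatorname{Tr}M_j(\mathsf X/2-b\tau_c)\big)_+\ge\mu(b)+\frac\eta u\mu'(b).$$

The same holds with $-\mathsf X$ in place of $\mathsf X$, and the two left sides sum to $kG_M(b)$. Integrating gives $k/2\ge\Theta/2-\eta/u$. ∎

**Theorem 3.** *Every pair of states satisfies*

$$\kappa\le k_0:=\frac14\ln\frac1{a_\rho a_\sigma}+2K.$$

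*Every pair of pure states, and every pair in Lemma 4, satisfies $\kappa\ge\frac14\ln\frac1{a_\rho a_\sigma}$.*

*Proof.* Apply Lemma 1(b) with $W=\rho$, $\Delta_1=\sigma-\beta_\rho\rho$, $a_0=a_\rho$ and $a_1=1$. The resulting family is $0$-good for $(\rho,\sigma)$. Exchange the states and use Lemma 3(ii) to get the upper bound.

In Lemma 4, $a_\rho=a_\sigma\ge s^2/2$. Hence $\kappa\ge\ln(2/s)\ge\frac14\ln\frac1{a_\rho a_\sigma}$. The case $u=s$ describes any two pure states with overlap $c$, after compressing the measurements to their span. For equal or orthogonal pure states, $a_\rho=a_\sigma=1$ and there is nothing to prove. ∎

**Corollary 1.** *Let $M$ be the POVM constructed in Theorem 3.*

*(i) For every POVM $\{\Lambda_i\}$, a classical processing of $M$ outputs $i$ with probability $\operatorname{Tr}(\Lambda_i\omega)/k_0$ for both $\omega\in\{\rho,\sigma\}$, and rejects otherwise.*

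*(ii) The Umegaki relative entropy satisfies $D(\rho\|\sigma)\le k_0D(M(\rho)\|M(\sigma))$, where $M(\cdot)$ is the outcome distribution.*

*Proof.* Put $E_z(\rho\|\sigma)=\operatorname{Tr}(\rho-z\sigma)_+$. By (3), for $z\ge1$ and both orders of the states,

$$E_z(M(\rho)\|M(\sigma))\ge E_z(\rho\|\sigma)/k_0.$$

The right side is at least the value of $E_z$ on the target distributions in (i). Blackwell's theorem for dichotomies [15] says that one pair of distributions can be mapped stochastically to another exactly when it has at least as large an $E_z$, in both orders, for all $z\ge1$. This proves (i). Part (ii) follows from the formula [13], [14]

$$D(\rho\|\sigma)=\int_1^\infty\big(z^{-1}E_z(\rho\|\sigma)+z^{-2}E_z(\sigma\|\rho)\big)\,dz.\qquad∎$$

**Remark 1.** Part (i) divides both state-wise acceptances of [1] by the same factor. It also preserves both conditional errors of the asymmetric problem [3].

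### B. Allowing a relative tolerance in the error

**Theorem 4.** *For $0<\eta<\frac12$,*

$$\ln\frac1\eta-1\ \le\ \sup_{\rho,\sigma}\kappa^{(\eta)}\ \le\ \ln\frac1\eta+O\!\left(\sqrt{\ln\frac1\eta}\right).$$

*The supremum is over all finite dimensions, and the implied constant is absolute.*

*Proof.* For the lower bound, take $u=s=2\eta$ in Lemma 4. The upper bound is proved in Appendix D. ∎

**Remark 2.** The upper bound applies to $\rho^{\otimes n}$ and $\sigma^{\otimes n}$. For fixed $\eta$, one collective measurement therefore serves all priors and error levels with a loss bounded independently of $n$.

## V. Conclusions

The maximum acceptance at the minimum error controls the cost of using one measurement for the whole trade-off. In the worst case this cost is logarithmic, with leading constant $\frac14$, and qubits already attain it.

The constants $K$ and $K_\gamma$ in our proofs are large. For moderate acceptances, Lemma 1(a) gives the more useful bounds $\kappa_p\le3+\ln\frac1{a_p}$ and $\kappa\le6+\ln\frac1{a_\rho a_\sigma}$. The measurements are obtained by a separation argument and are not given in closed form. We have shown Theorem 3 to be sharp only for pairs with $a_\rho=a_\sigma$. We leave open whether the remainders in Theorems 2 and 4 can be made bounded.

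## Appendix A: Reduction of Lemma 1 to a Scalar Bound

Fix a positive definite state $Y$. On the direct sum of $m$ copies of the space, define

$$\hat Y=\bigoplus_iY,\qquad B=\bigoplus_iY^{-1/2}WY^{-1/2},\qquad S=\bigoplus_iY^{-1/2}\Delta_iY^{-1/2}.$$

For $t\ge0$, put $F_t=tB-S$. A test $T$ gives $X=\bigoplus_iY^{1/2}T_iY^{1/2}$, with

$$0\le X\le\hat Y,\qquad \operatorname{Tr}X\le1,\qquad \operatorname{Tr}XF_t=t\,a(T)-d(T).\tag{4}$$

Note that $\|B\|\ge1$. For $0\le a\le\|B\|$, let

$$\varphi(a)=\min\{\operatorname{Tr}XS:X\ge0,\ \operatorname{Tr}X\le1,\ \operatorname{Tr}XB=a\}.$$

This function is convex and continuous, and it vanishes on $[0,a_0]$. The diagonal blocks of a minimizer, conjugated by $Y^{-1/2}$, form a tuple $M_a$ with

$$a(M_a)=a,\qquad d(M_a)=\varphi(a),\qquad \operatorname{Tr}Y|M_a|\le1.$$

This tuple need not be a test. Define

$$h_t(a)=ta-\varphi(a),\quad \bar a(t)=\max\{a:h_t(a)\ge0\},\quad H(t)=\max_ah_t(a),\quad J(t)=\int_0^{\bar a(t)}h_t(a)\frac{da}a.$$

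The function $\bar a$ is nondecreasing and at least $a_0$. We omit $t$ when it is fixed. Three facts will be used throughout.

**(P1)** If $\|x\|\le1$, then $F[x]\le h(B[x])$. Hence $\|F_+\|\le H$, and $F[x]\ge0$ implies $B[x]\le\bar a$.

**(P2)** The ratio $h(a)/a$ is nonincreasing, and $J\ge h(a)\max\{1,\ln(\bar a/a)\}$ for $0<a\le\bar a$. In particular, $H\le J$. To see this, integrate the concavity bounds $h(a')\ge h(a)a'/a$ on $[0,a]$ and $h(a')\ge h(a)(1-a'/\bar a)$ on $[a,\bar a]$.

**(P3)** If $J<4H$, then $h\ge \mathrm e^{-5}H$ on $[\mathrm e^{-5}\bar a,\mathrm e^{-4}\bar a]$. Indeed, (P2) places a maximizer of $h$ in $(\mathrm e^{-4}\bar a,\bar a]$, so $h(a)\ge Ha/\bar a$ on the stated interval.

**Lemma A.1.** *Let $\lambda,k\ge0$. Suppose that for every $Y$ there is a measure $\nu$ on $(0,\infty)$, of mass at most $k$, such that*

$$t\,a(T)-d(T)\le\lambda J(t)+\int_{(0,\bar a(t)]}h_t\,d\nu\tag{5}$$

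*for all tests $T$ and all $t\ge0$. Put $C=\lambda(1+\ln(a_1/a_0))+k+1$. Then, for every $C'>C$, a family of weight less than $C'$ covers all tests with $a(T)\le a_1$.*

*Proof.* Fix $Y$. Let $\omega$ be the sum of three measures: $\lambda\,da/a$ on $[a_0,a_1]$, an atom of mass $\lambda$ at $a_0$, and the restriction of $\nu$ to $(0,a_1]$. Move any mass below $a_0$ to $a_0$. This can only increase $\int(h_t)_+d\omega$.

Put $t^*=\varphi(a_1)/a_1$. For $t<t^*$ we have $\bar a(t)<a_1$. Since $\int_0^{a_0}h_t\,da/a=h_t(a_0)$, (5) gives

$$t\,a(T)-d(T)\le\int(h_t)_+\,d\omega.\tag{6}$$

This also holds at $t^*$, by continuity if $t^*>0$ and trivially if $t^*=0$. For $t>t^*$ and $a(T)\le a_1$, the left side exceeds its value at $t^*$ by at most $(t-t^*)a_1=h_t(a_1)$. Add a unit atom at $a_1$. Then (6) holds for all $t\ge0$ and all such $T$, and $\omega$ has mass at most $C$.

For $\xi>0$, move the mass of $\omega$ down to the grid $a_0(1+\xi)^j$ and multiply it by $1+\xi$. By (P2), this preserves (6). Take the family whose members are $M_a$ times the mass at the grid point $a$. The right side of (6) is now the maximum of $t\,a(N)-d(N)$ over its combinations.

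The compact convex set of pairs $(a(N),d(N))$ must therefore meet the quadrant $\{a\ge a(T),\ d\le d(T)\}$. Otherwise a functional $ta-t'd$ with $t,t'\ge0$ separates them strictly. By compactness we may take $t'>0$, which contradicts (6). Scaling $N$ down shows that the family covers $T$. Its total operator $R$, the sum of $|\cdot|$ over its members, has $\operatorname{Tr}YR\le(1+\xi)C$.

Finally, the total operators of covering families form a convex set, since families can be scaled and joined. Suppose this set misses the open convex set $\{R:R<C'I\}$. Separation then gives a state $Y$ with $\operatorname{Tr}YR\ge C'$ throughout it. Mixing $Y$ with a small amount of the maximally mixed state contradicts the previous paragraph for small $\xi$. ∎

By (4) and $H\le J$, (5) holds with $\lambda=1$ and $\nu=0$. This proves Lemma 1(a).

## Appendix B: Proof of Lemma 1(b)

Fix $t$. Let $P=P_t$ project onto the positive eigenspaces of $F$, and put $g(x)=F_+[x]$. Call a unit vector $w$ *$\epsilon$-light* if $F[w]\ge0$ and $B[w]\le\epsilon\bar a$, where $\epsilon>0$.

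The factor $4$ comes from the segment joining a light vector $w$ to its reflection $2Pw-w$. Along it, the value of $F$ is at least $(2\theta-\theta^2)g(w)$ for $0\le\theta\le2$, while the value of $B$ is nearly proportional to $\theta^2$. The next lemma makes this precise. It holds for both values of $m$.

**Lemma B.1.** *Let $w$ be $\epsilon$-light. Suppose $\operatorname{Re}\langle v,w\rangle=\|v\|^2$ and $k:=\operatorname{Re}\langle v|F|w\rangle\ge F[v]/2\ge0$. Put $n=1-\|v\|^2\in[0,1]$. Then*

$$\left(4+\tfrac23n\right)F[v]\le(1+K_1\epsilon^{1/4})J.$$

*In particular, taking $v=Pw$,*

$$4g(w)\le(1+K_1\epsilon^{1/4})J.\tag{7}$$

*Proof.* Assume $F[v]>0$, so that $0<B[v]\le\bar a$. If $B[v]\le\mathrm e^{-5}\bar a$, then (P1) and (P2) give $J\ge5F[v]$, which suffices. Otherwise $B[w]\le\delta^4B[v]$, where $\delta=(\mathrm e^5\epsilon)^{1/4}$. Since $F[v]\le J$, we may assume $\delta\le\frac12$ by taking $K_1$ large.

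For $0\le\theta\le2$, put $x_\theta=\theta v+(1-\theta)w$ and $l(\theta)=\theta F[v]+2(1-\theta)k$. Then

$$\|x_\theta\|^2=1-n\theta(2-\theta),\qquad F[x_\theta]\ge\theta\,l(\theta).$$

For $\theta\ge\delta$, the triangle inequality for the seminorm $\sqrt{B[\cdot]}$ gives

$$(1-\delta)^2\theta^2B[v]\le B[x_\theta]\le(1+\delta)^2\theta^2B[v].$$

Let $\pi(\theta)=\theta^2\left(1+\frac n2\theta(2-\theta)\right)$. On $(0,2]$,

$$\pi'(\theta)/\theta=2+n(3\theta-2\theta^2)\in[0,4].$$

For $\theta\ge\delta$, the vector $\sqrt{\pi(\theta)}\,x_\theta/\theta$ has norm at most $1$. Its $B$-value is at least $a_\theta:=(1-\delta)^2B[v]\pi(\theta)$. By (P1) and (P2),

$$\frac{h(a_\theta)_+}{a_\theta}\ge\frac{l(\theta)}{(1+\delta)^2\,\theta B[v]}.$$

Substituting $a=a_\theta$ in $J=\int h_+\,da/a$ yields

$$J\ge\left(\frac{1-\delta}{1+\delta}\right)^2\int_\delta^2l(\theta)\frac{\pi'(\theta)}\theta\,d\theta.$$

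The same integral over $[0,2]$ equals $4F[v]+\frac43nk$, which is at least $(4+\frac23n)F[v]$. On $[0,\delta]$ we have $0\le l\le2k\le F[v+w]\le4J$, so that interval contributes at most $16\delta J$. The claim follows. ∎

Now fix a unit vector $y$. Put $\mathrm{dist}(w)=1-|\langle y,w\rangle|$ and $q=71/72$. Either $y$ obeys the bound (7), or a light vector can be replaced by a substantially better approximation to $y$.

**Lemma B.2.** *Let $w$ be $\epsilon$-light, and suppose*

$$4g(y)>(1+K_1\epsilon^{1/4})J.\tag{8}$$

*Then some unit vector $w'$ has $F[w']\ge0$ and $\mathrm{dist}(w')\le q\,\mathrm{dist}(w)$.*

*Proof.* By (7) and (8), $g(y)>g(w)$ and $g(y)>H/4$. Write $\|Py\|=\cos\alpha$, with $0\le\alpha\le\pi/2$. Since $g(y)\le H\cos^2\alpha$, we have $\cos\alpha>\frac12$. Choose the phase of $w$ so that $\lambda=\langle w,y\rangle\ge0$, and put $r=y-\lambda w$.

*Case 1: $\|Pr\|\ge\frac16$.* The vector $z=Py+\lambda(I-P)w$ satisfies

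$$F[z]\ge g(y)-g(w)>0,\qquad \|y-z\|^2=\|(I-P)r\|^2\le1-\lambda^2-\tfrac1{36}.$$

For $w'=z/\|z\|$, it follows that $|\langle y,w'\rangle|^2\ge\lambda^2+\frac1{36}$. Hence $\mathrm{dist}(w')\le\mathrm{dist}(w)-\frac1{72}\le q\,\mathrm{dist}(w)$.

*Case 2: $\|Pr\|<\frac16$.* Put $x=Py/\cos\alpha$ and $\chi=\operatorname{Re}\langle x,w\rangle$. We have $\lambda Pw=(\cos\alpha)x-Pr$ and $H\le4F[x]\cos^2\alpha$. Therefore

$$\tfrac23\cos\alpha\le\lambda\chi\le\tfrac43\cos\alpha,$$

$$\lambda\operatorname{Re}\langle x|F|w\rangle\ge F[x]\cos\alpha-\tfrac16\sqrt{F[x]H}\ge\tfrac23F[x]\cos\alpha.$$

Thus $\chi>0$ and $\operatorname{Re}\langle x|F|w\rangle\ge\chi F[x]/2$. Lemma B.1 applies to $v=\chi x$, with $n=1-\chi^2$. Comparing its conclusion with (8), where $g(y)=F[x]\cos^2\alpha$, gives $(1+n/6)(1-n)<\cos^2\alpha$. Hence

$$\sin^2\alpha<\min\left\{n\left(1-\frac{1-n}6\right),\ \frac34\right\}\le\frac{29}{30}\,n.$$

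For the last step, use the first term if $n\le\frac45$ and the second otherwise.

Write $\chi=\cos\beta$, with $\alpha<\beta<\pi/2$. In the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, there are unit vectors $f,f'$ orthogonal to $x$ such that

$$y=(\cos\alpha)x+(\sin\alpha)f,\qquad w=(\cos\beta)x+(\sin\beta)f'.$$

The unit vector $w'=(\cos\alpha)x+(\sin\alpha)f'$ is a nonnegative combination of $x$ and $w$, so $F[w']\ge0$. With $\zeta=\operatorname{Re}\langle f,f'\rangle$,

$$\mathrm{dist}(w')\le(1-\zeta)\sin^2\alpha,\qquad \mathrm{dist}(w)\ge(1-\zeta)\sin\alpha\sin\beta.$$

Finally, $\sin\alpha/\sin\beta\le\sqrt{29/30}<q$. ∎

**Lemma B.3.** *For every unit vector $y$, there is a measure $\nu_y$, of mass bounded by an absolute constant, such that for all $t\ge0$,*

$$(F_t)_+[y]\le\tfrac14J(t)+\int_{(0,\bar a(t)]}h_t\,d\nu_y.$$

*Proof.* For $i\ge0$, let $t_i$ be the smallest $t\ge0$ for which some unit vector $w_i$ has $F_t[w_i]\ge0$ and $\mathrm{dist}(w_i)\le q^i$. Put $t_i=\infty$ if there is no such $t$. Finite minima are attained by compactness, and $t_0=0$ because $S$ has a kernel. For finite $t_i$, put $b_i=\bar a(t_i)$.

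Fix $t$. If $t_i\le t$, then (P1) shows that $w_i$ is $\epsilon_i$-light at $t$, where $\epsilon_i=b_i/\bar a(t)\le1$. Take the largest $i$ with $t_i\le t$ and $\epsilon_i\le q^i$. It exists because $i=0$ qualifies and $\epsilon_i\ge\epsilon_0>0$.

If $t_{i+1}>t$, the conclusion of Lemma B.2 is impossible for $w_i$. Hence

$$4g(y)\le(1+K_1\epsilon_i^{1/4})J,\qquad\text{with}\quad\epsilon_i^{1/4}\le(q^i\epsilon_i)^{1/8}.$$

If $t_{i+1}\le t$, then $\epsilon_{i+1}>q^{i+1}$. For a suitable phase, $\|y-w_i\|^2\le2q^i$. Also $g(y)\le g(w_i)+2H\|y-w_i\|$, so (7) gives

$$4g(y)\le\big(1+(K_1+8\sqrt2)q^{i/4}\big)J,\qquad\text{with}\quad q^{(i+1)/4}\le(q^{i+1}\epsilon_{i+1})^{1/8}.$$

In both cases, some $j$ with $b_j\le\bar a$ satisfies

$$g(y)\le\tfrac14J+K_2J\,(q^jb_j/\bar a)^{1/8}.\tag{9}$$

Define, independently of $t$,

$$\nu_y(da)=4\mathrm e^5K_2\sum_{j:\,t_j<\infty}\left(\frac{q^jb_j}a\right)^{1/8}\mathbf 1[a\ge\mathrm e^{-5}b_j]\,\frac{da}a.$$

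Its mass is at most $32\mathrm e^6K_2/(1-q^{1/8})$. If $J\ge4H$, then $g(y)\le J/4$ already. Otherwise, (P3) gives $h\ge\mathrm e^{-5}J/4$ on $[\mathrm e^{-5}\bar a,\mathrm e^{-4}\bar a]$. The integral of $h$ against $\nu_y$ over that interval is then at least the last term of (9). ∎

For $m=1$, (4) gives $t\,a(T)-d(T)\le\operatorname{Tr}Y(F_t)_+$. Average Lemma B.3 over the eigenvectors of $Y$, weighted by its eigenvalues. This gives (5) with $\lambda=\frac14$, and Lemma A.1 proves Lemma 1(b). ∎

## Appendix C: Proof of Lemma 1(c)

Here $\operatorname{Tr}\hat Y=2$, so bounding $X$ by $\hat Y$ would lose a factor of two. We instead apply one linear map that sends every unit vector close to the span of lighter ones. It is built by a standard resolvent potential argument. Fix $0<\delta<1$ and $L>0$, and put $N=4/\delta$.

*Construction.* Start with $t_0=0$. Given $t_0,\dots,t_j$, put

$$R_j=\Big(I+\sum_{i=1}^jP_{t_i}\Big)^{-1},\qquad \mathcal T_j=\{t\ge t_j:\operatorname{Tr}\hat YR_jP_tR_j>\delta\}.$$

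Stop if $\mathcal T_j$ is empty. Otherwise choose $t_{j+1}\in\mathcal T_j$ with $b_{j+1}:=\bar a(t_{j+1})\le2\inf_{\mathcal T_j}\bar a$.

For $0\le V\le I$ we have $(I+V)^{-1}\le I-V/2$. Taking $V=R_j^{1/2}P_{t_{j+1}}R_j^{1/2}$ gives

$$R_j-R_{j+1}\ge\tfrac12R_jP_{t_{j+1}}R_j.$$

Each step lowers $\operatorname{Tr}\hat YR_j$ by more than $\delta/2$, so there are at most $N$ steps.

*Exceptional values.* Call $t$ exceptional if $b_j/2\le\bar a(t)\le\mathrm e^Lb_j$ for some $j\ge1$. Let $\nu$ be $\mathrm e^5da/a$ on $\bigcup_{j\ge1}[\mathrm e^{-6}b_j,\mathrm e^Lb_j]$. Its mass is at most $\mathrm e^5N(L+6)$. For exceptional $t$, either $H\le J/4$, or (P3) gives $H\le\int_{(0,\bar a]}h\,d\nu$. Since $\operatorname{Tr}XF\le H$, (5) holds at $t$ with $\lambda=\frac14$.

*Other values.* Let $t$ be nonexceptional, and take the largest $j$ with $t_j\le t$. Then $t\notin\mathcal T_j$, since otherwise $b_{j+1}/2\le\bar a(t)\le b_{j+1}$. Also $b_i\le\mathrm e^{-L}\bar a(t)$ for $1\le i\le j$. By (P2), $h_t\le J/L$ on $[0,b_i]$.

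Let $x,x'$ have norm at most $1$ and lie in the ranges of $P_{t_i},P_{t_{i'}}$, where $1\le i'\le i\le j$. By (P1), $B[x],B[x']\le b_i$. Since $F_t=F_{t_i}+(t-t_i)B$,

$$|\langle x|F_t|x'\rangle|\le H(t_i)+(t-t_i)b_i\le2\max_{[0,b_i]}h_t\le2J/L.$$

Put $Q=I-R_j=\sum_{i=1}^jP_{t_i}R_j$. For any unit vector $u$, the vector $w=Qu$ therefore satisfies

$$\|w\|\le1,\qquad F[w]\ge-2N^2J/L,\qquad B[w]\le N^2\mathrm e^{-L}\bar a.$$

Suppose $g(w)>J/4$. Put $\xi=8N^2/L$ and $z=w+\xi Pw$. Then

$$F[z]=F[w]+(2\xi+\xi^2)g(w)\ge0,\qquad \tfrac12\le\|z\|\le1+\xi,\qquad g(z)=(1+\xi)^2g(w).$$

Since $B[Pw]\le\bar a$, the vector $z/\|z\|$ is $\epsilon$-light for $\epsilon=4(N\mathrm e^{-L/2}+\xi)^2$. By (7), $4g(w)\le(1+K_1\epsilon^{1/4})J$. This also holds if $g(w)\le J/4$, so

$$QF_+Q\le\tfrac14(1+K_1\epsilon^{1/4})J\,I.$$

Now let $X$ be as in (4). Use $\operatorname{Tr}X\le1$ for the first term below, and $X\le\hat Y$ with $t\notin\mathcal T_j$ for the second:

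$$\sqrt{\operatorname{Tr}XF_+}\le\|F_+^{1/2}QX^{1/2}\|_2+\|F_+^{1/2}R_jX^{1/2}\|_2\le\sqrt J\left(\tfrac12\sqrt{1+K_1\epsilon^{1/4}}+\sqrt\delta\right).$$

Choose $\delta$ small and then $L$ large, depending only on $\gamma$, so that the square of the bracket is at most $\frac14+\gamma$. Then (5) holds for all $t$ with $\lambda=\frac14+\gamma$, and Lemma A.1 applies. ∎

## Appendix D: Proof of the Upper Bound in Theorem 4

By Lemma 3(ii) and symmetry, it suffices to find an $\eta$-good family for $(\rho,\sigma)$ of weight $\frac12\ln\frac1\eta+O\big(\sqrt{\ln(1/\eta)}\big)$. Let

$$\phi(a)=\min\{\operatorname{Tr}T\sigma:0\le T\le I,\ \operatorname{Tr}T\rho=a\}.$$

This function is convex, and it equals $\beta_\rho a$ on $[0,a_\rho]$.

*Step 1: One window.* Let $0<a_0<a_1\le1$. Take a minimizer $T_0$ at $a_0$ and a subgradient $\beta$ of $\phi$ there. Write $\beta\rho-\sigma=Z-\Delta$, with $Z=(\beta\rho-\sigma)_+$. Since $T_0$ maximizes $\operatorname{Tr}T(\beta\rho-\sigma)$, we have $\operatorname{Tr}T_0Z=\operatorname{Tr}Z$ and $\operatorname{Tr}T_0\Delta=0$.

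Apply Lemma 1(b) to $W=\rho$ and $\Delta$, and add $T_0$ to the family. Let $T$ be a minimizer at $a\in[a_0,a_1]$, and let the combination $N_0$ cover it. Then $N=T_0+(1-a_0/a)N_0$ satisfies

$$\operatorname{Tr}N\rho=a,\qquad \operatorname{Tr}N\sigma\le\beta a-\operatorname{Tr}Z+\operatorname{Tr}T\Delta\le\phi(a).\tag{10}$$

By the classical Neyman–Pearson lemma, (10) is also achieved by taking members in decreasing order of likelihood ratio, the last one fractionally. Discard everything not used in this way at $a=a_1$. The remaining family still achieves (10) on $[a_0,a_1]$. Its sum $G$ satisfies

$$\|G\|\le\tfrac14\ln(a_1/a_0)+K+1,\qquad \operatorname{Tr}G\rho=a_1,\qquad \operatorname{Tr}G\sigma\le\phi(a_1).$$

*Step 2: Combining distant windows.* Put

$$\zeta=\eta/10,\qquad \Gamma=\ln(1/\zeta),\qquad r=1+\lceil\sqrt\Gamma\rceil,\qquad \ell=\frac{2\Gamma}{r-1},\qquad C=\frac\ell4+K+1.$$

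Apply Step 1 to the windows $[\mathrm e^{-(k+1)\ell},\mathrm e^{-k\ell}]$, for $k=0,1,\dots$, stopping once a lower endpoint is at most $a_\rho$. Let $G_k$ be their sums, with $G_k=0$ for later indices. Define the finite products

$$V_k=\sqrt{I-G_{k+r}/C}\,\sqrt{I-G_{k+2r}/C}\cdots.$$

Replace each member $M$ of window $k$ by $V_k^\dagger MV_k$. This amounts to measuring the windows of one residue class modulo $r$ in sequence, starting with the least likely. The identity

$$V_k^\dagger G_kV_k=C\big(V_k^\dagger V_k-V_{k-r}^\dagger V_{k-r}\big)$$

telescopes. Each residue class therefore has weight at most $C$, and the whole family has weight at most $rC$.

Let $N$ achieve (10) at a point $a$ of window $k$. We have $N\le CI$, and $(1-\sqrt{1-x})^2\le x$ on $[0,1]$. Expanding $I-V_k$ as a telescoping sum gives the usual gentle-measurement estimate, for $\omega\in\{\rho,\sigma\}$:

$$\left|\sqrt{\operatorname{Tr}V_k^\dagger NV_k\omega}-\sqrt{\operatorname{Tr}N\omega}\right|\le\sqrt C\,\|(I-V_k)\omega^{1/2}\|_2\le\sum_{i\ge1}\sqrt{\operatorname{Tr}G_{k+ir}\omega}.$$

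Here $\operatorname{Tr}G_{k+ir}\rho\le\zeta^{2i}a$. By convexity of $\phi$ and $\phi(0)=0$, also $\operatorname{Tr}G_{k+ir}\sigma\le\zeta^{2i}\phi(a)$. With $\delta=\zeta/(1-\zeta)\le\eta/9$, we obtain

$$\operatorname{Tr}V_k^\dagger NV_k\rho\ge(1-\delta)^2a,\qquad \operatorname{Tr}V_k^\dagger NV_k\sigma\le(1+\delta)^2\phi(a).$$

Multiply the family by $(1-\delta)^{-2}$. Since $\big(\frac{1+\delta}{1-\delta}\big)^2\le1+\eta$, scaling combinations down gives (3) throughout the windows. Smaller values of $a$ follow by further scaling, because $\phi$ is linear there. The family is thus $\eta$-good, with weight at most

$$\frac{rC}{(1-\delta)^2}=\frac{\Gamma/2+\ell/4+r(K+1)}{(1-\delta)^2}=\frac12\ln\frac1\eta+O\!\left(\sqrt{\ln\frac1\eta}\right).\qquad∎$$

## References

[1] S. K. Gupta and A. K. Gupta, "Error-minimizing measurements in postselected one-shot symmetric quantum state discrimination and acceptance as a performance metric," arXiv:2409.13379.

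[2] B. Regula, L. Lami, and M. M. Wilde, "Postselected quantum hypothesis testing," arXiv:2209.10550.

[3] S. K. Gupta and A. K. Gupta, "Error minimizing measurements and maximum acceptance in asymmetric postselected discrimination between two quantum states," arXiv:2612.09628.

[4] C. K. Chow, "On optimum recognition error and reject tradeoff," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[5] A. Chefles and S. M. Barnett, "Strategies for discriminating between non-orthogonal quantum states," *J. Mod. Opt.*, vol. 45, 1998.

[6] J. Fiurášek and M. Ježek, "Optimal discrimination of mixed quantum states involving inconclusive results," *Phys. Rev. A*, vol. 67, 2003.

[7] K. Ji and B. Regula, "Beyond Hoeffding and Chernoff: Trading conclusiveness for advantages in quantum hypothesis testing," arXiv:2510.07601.

[8] M. Hayashi, "Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing," *J. Phys. A*, vol. 35, 2002.

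[9] P. Skrzypczyk and D. Cavalcanti, "Loss-tolerant EPR steering for arbitrary dimensional states: joint measurability and unbounded violations under losses," arXiv:1502.04926.

[10] T. Heinosaari, T. Miyadera, and R. Takakura, "Testing incompatibility of quantum devices with few states," arXiv:2105.08320.

[11] S. L. Braunstein and C. M. Caves, "Statistical distance and the geometry of quantum states," *Phys. Rev. Lett.*, vol. 72, 1994.

[12] D. Petz, "Monotone metrics on matrix spaces," *Linear Algebra Appl.*, vol. 244, 1996.

[13] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum*, vol. 7, 2023.

[14] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations," *Commun. Math. Phys.*, vol. 405, 2024.

[15] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.
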